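# Landscape Isotropy for Perceptron Discriminators: What a Gaussian Generator Learns from Structured Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a Gaussian generator learns when it competes with a perceptron on $m$ correlated Gaussian vectors in dimension $d$, where $m/d\to\beta>1$. The inputs are centered, the discriminator is maximized globally, and the generator supplies unlimited samples. Let the activation be convex, Lipschitz and not affine, and normalize the weights to unit sample variance. Then the covariance of every optimal generator approaches a multiple of the sample covariance in normalized Frobenius norm. The multiple is fixed by the highest and lowest values of the landscape, and it determines the generalization error.

For any continuous discriminator with a fixed number of first-layer neurons, normalized in the same way, a multiple of the sample covariance is asymptotically optimal among well-conditioned generators. If the weights lie instead on the Euclidean sphere, and the sample spectrum is well conditioned and has no outliers, the same holds for a function of the sample covariance. These results follow from a theorem on level sets. Every histogram of pre-activations that occurs is approximately reproduced by exponentially many almost orthogonal weight vectors, which are typical for every bounded quadratic form, even one chosen after seeing the data.

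## I. Introduction

Adversarial training learns a distribution by making a classifier fail [1]. A discriminator searches for a feature that separates real from generated data, and a generator adjusts itself until this search succeeds as little as possible. When the sample size is comparable to the dimension, the discriminator faces a non-convex random landscape and always finds features that exist only in the sample. It is then unclear what the generator learns from it.

Tsironis and Moustakas [2] proposed a model in which data structure and competition can be studied together: a perceptron that discriminates between two Gaussian ensembles with different covariances. Motivated by adversarial networks, they derived the annealed number of critical points for a fixed pair of covariances, under a hypothesis on the Hessian determinant. They also pointed out that a single neuron cannot generalize well in this task.

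In this paper the second ensemble becomes a player. Let $\xi_1,\dots,\xi_m\sim N(\theta_0,\Sigma)$ be the data and $\bar\xi$ their mean. Against the generator $N(\theta,G)$, the discriminator has the landscape

$$
L(w;\theta,G)=\frac1m\sum_{\mu=1}^m\sigma\big(w^\intercal(\xi_\mu-\bar\xi)\big)-\mathbb E_{x\sim N(\theta,G)}\,\sigma\big(w^\intercal(x-\bar\xi)\big).\tag{1}
$$

The generator minimizes $\max_w|L|$ over normalized weights $w$.

One might expect the optimal $G$ to be shaped by the accidental peaks of the landscape. It has about $d^2/2$ parameters, a fixed fraction of the number of random variables in the data, and it is chosen after the data are seen. For the same reason, estimates for a fixed $G$ that hold up to probability $e^{-cd}$ cannot be made uniform by a union bound.

We prove that, to leading order, the generator cannot exploit these accidents. Each peak has exponentially many near copies, spread so evenly that no quadratic form can suppress them all. For a ReLU neuron normalized to unit sample variance, this forces the optimal $G$ to be asymptotically proportional to the maximum likelihood estimate of $\Sigma$, at every $\beta>1$. Thus a discriminator that sees one projection at a time teaches the shape of the whole sample covariance.

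## II. Related Works

The Kac–Rice analysis of empirical risks began in [3] and has been developed in [2,4–6]. These works count critical points on average for a fixed loss. Our statements concern typical samples, and they do not use the determinant hypothesis of [2,3].

Another line of work asks which histograms can appear in projections of a Gaussian cloud, and which ones efficient algorithms can find [7,8]. A recent preprint gives the free energy of the spherical perceptron [9]. We do not determine the attainable histograms. We describe how the directions that produce a given histogram are distributed.

For Gaussian generators, the optimum is known for a quadratic discriminator [10]. For neural discriminators, Gao, Yao and Zhu [11] proved errors of order $\sqrt{d/m}$ when $d/m$ is small. Such bounds do not identify the estimator at fixed $\beta$. Sharp high-dimensional analyses have treated generators with finitely many learned directions [12–14]. The closest analogue of our conclusion is the reduction of Maronna's scatter estimators to weighted sample covariances [15], which rests on an explicit fixed-point equation. No such equation is available here.

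Our proof borrows several ideas. The passage from strong to weak noise by log-convexity, and its use to produce many valleys, is due to Chatterjee [16]. Exponentially many valleys are known for mixed even $p$-spin models [17], and Eldan [18] gave a proof of chaos without the Parisi formula. Our interpolation adapts Latała's argument [19, Sec. 1.4]. Our continuation step is an elementary substitute for the analyticity of semigroups on vector-valued functions [20]. Chaos by itself only yields nearly orthogonal states, and these could all lie in a subspace of half the dimension. The main new point is to exclude every such bias.

## III. Main Results

Throughout, $\Sigma$ is positive definite and $m/d\to\beta\in(1,\infty)$. Let $X\in\mathbb R^{m\times d}$ have rows $\xi_\mu-\bar\xi$, and put

$$
S=\tfrac1mX^\intercal X,\qquad U=XS^{-1/2},\qquad M=S^{-1/2}GS^{-1/2},\qquad b=S^{-1/2}(\theta-\bar\xi).
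$$

We write $\|\cdot\|$ for the operator norm, $\nu_Y$ for the empirical law of the rows of a matrix $Y$, and $\mathsf d$ for the 1-Wasserstein distance. A *contraction* is a symmetric matrix of norm at most one. "With high probability" (w.h.p.) means with probability tending to one.

### The Optimal Generator for the Perceptron

We first normalize the neuron to unit variance on the sample, as in batch normalization:

$$
\mathcal V(\theta,G)=\max_{w^\intercal Sw=1}|L(w;\theta,G)|.
$$

By linearity, this is also the value of a critic with one hidden layer of such neurons, of any width, whose output weights lie in the $\ell^1$ unit ball.

Let $h_+$ and $h_-$ be the maximum and minimum of $h(v)=\frac1m\sum_\mu\sigma((Uv)_\mu)$ over unit vectors $v$. With $\zeta\sim N(0,1)$, define $t_*$ by

$$
\mathbb E\,\sigma(\sqrt{t_*}\,\zeta)=\tfrac12(h_++h_-).\tag{2}
$$

**Theorem 1.** *Let $\sigma$ be convex, Lipschitz and not affine. There is $c>0$, depending only on $\sigma$, such that for every $\varepsilon>0$, w.h.p., all $\theta$ and all $G\succeq0$ satisfy*

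$$
\mathcal V(\theta,G)\ \ge\ \mathcal V(\bar\xi,t_*S)+c\min\Big\{1,\ \tfrac1d\|M-t_*I\|_F^2\Big\}-\varepsilon .\tag{3}
$$

*If $\sigma$ is also monotone, then $|b|^2$ may be added to $\frac1d\|M-t_*I\|_F^2$.*

Hence every generator $\hat G$ that is optimal up to $o(1)$ satisfies $\frac1d\|S^{-1/2}\hat GS^{-1/2}-t_*I\|_F^2\to0$ in probability. The first two moments of the Marchenko–Pastur law then give its generalization error:

$$
\tfrac1d\big\|\Sigma^{-1/2}\hat G\,\Sigma^{-1/2}-I\big\|_F^2=(t_*-1)^2+\frac{t_*^2}{\beta}+o_{\mathbb P}(1).\tag{4}
$$

The scalar $t_*$ is independent of $S$, and its law does not depend on $\Sigma$. It need not be close to one. For ReLU we have $h(v)=\|Uv\|_1/2m$, and some unit $v$ makes $d-1$ entries of $Uv$ vanish. Therefore $t_*\le\frac\pi8(1+\sqrt{1-1/\beta})^2+o(1)$, and the generator underestimates the variance when $\beta\le3/2$.

### The Optimal Generator for General Discriminators

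Now let the discriminator read its input through $k$ linear forms $W\in\mathbb R^{d\times k}$, with $k$ fixed. Its value is

$$
\mathcal V(\theta,G)=\sup_W\ \Delta\Big(\nu_{XW},\ N\big(W^\intercal(\theta-\bar\xi),W^\intercal GW\big)\Big).\tag{5}
$$

Here $\Delta$ is any real function of a law on $\mathbb R^k$ and a nondegenerate Gaussian law that is jointly continuous for $\mathsf d$. This includes the Wasserstein and cross-entropy payoffs, maximized over any uniformly Lipschitz family of networks on $\mathbb R^k$. For $k=1$ it also includes the Kolmogorov distance, which corresponds to a step activation with a free threshold.

To treat the Euclidean sphere of [2], we use the following hypothesis.

**(H)** W.h.p. the spectrum of $S$ lies in a fixed compact subset of $(0,\infty)$. For each $\delta>0$ there is $c>0$ such that, w.h.p., every eigenvalue of $S$ has at least $cd$ eigenvalues within distance $\delta$.

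This is the usual absence of outliers. It holds for $\Sigma=I$; see [21] for general $\Sigma$.

Under (H), choose a maximal set of eigenvalues at mutual distances greater than $\delta/2$, and assign each eigenvalue to the nearest of them. The resulting groups have diameter at most $\delta$ and size at least $c(\delta)d$. Let $\Pi_j$ be their spectral projections, and set

$$
\overline G=\sum_j\frac{\operatorname{tr}(\Pi_jG)}{\operatorname{tr}\Pi_j}\,\Pi_j .\tag{6}
$$

This is a step function of $S$ with boundedly many steps.

**Theorem 2.** *Fix $k$, $\Delta$, $K\ge1$ and $\varepsilon>0$.*

*(i) Take the supremum in (5) over $W^\intercal SW=I_k$. W.h.p., all generators with $|b|\le K$ and $K^{-1}I\preceq M\preceq KI$ satisfy*

$$
\mathcal V(\theta,G)\ge\mathcal V(\bar\xi,tS)-\varepsilon,\qquad t=\tfrac1d\operatorname{tr}M .
$$

*(ii) Take the supremum over $W^\intercal W=I_k$, and assume (H). For every sufficiently small fixed $\delta$, w.h.p., all generators with $|\theta-\bar\xi|\le K$ and $K^{-1}I\preceq G\preceq KI$ satisfy*

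$$
\mathcal V(\theta,G)\ge\mathcal V(\bar\xi,\overline G)-\varepsilon .
$$

Up to an arbitrarily small error, the problem with $d^2/2$ parameters thus reduces to one with boundedly many. In case (ii), suppose that a weight decay $\lambda\|G\|_F^2/d$ is added to $\mathcal V$. Since (6) is an orthogonal projection, every minimizer in the stated class obeys $\frac1d\|G-\overline G\|_F^2\le\varepsilon/\lambda$.

### The Level Sets of the Landscape

Both theorems come from a statement that involves no activation. Let $Q=I-\mathbf 1\mathbf 1^\intercal/m$, and let $\mathcal O$ be the group of orthogonal $m\times m$ matrices that fix $\mathbf 1$. A *random splitting* is a decomposition $Q=P_1+\dots+P_J$ into orthogonal projections of given ranks $d_j$, whose law is invariant under $\mathcal O$. For symmetric $N$, put

$$
\mathcal EN=\sum_j d_j^{-1}\operatorname{tr}(P_jN)\,P_j .
$$

**Theorem 3.** *Fix $k,J,K$ and $c_0,\varepsilon>0$. There is $c>0$ such that the following holds w.h.p., uniformly over ranks $d_j\ge c_0m$. For every $Y\in\mathbb R^{m\times k}$ with $QY=Y$ and $\|Y\|_F^2\le Km$, there is a probability measure $\pi_Y$ on matrices $Y'=QY'$ with these properties.*

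*(a) Almost surely, $\mathsf d(\nu_{Y'},\nu_Y)\le\varepsilon$ and $Y'^\intercal P_jY'=Y^\intercal P_jY$ for all $j$.*

*(b) For every contraction $N$,*

$$
\int \frac1{m^2}\big\|Y'^\intercal NY'-Y^\intercal(\mathcal EN)Y\big\|_F^2\ \pi_Y(dY')\le\varepsilon .
$$

*(c) For every unit vector $e$, $\pi_Y\big(|Y'^\intercal e|>\varepsilon\sqrt m\big)\le e^{-cm}$.*

The order of the quantifiers is essential: $Y$, $N$ and $e$ may all depend on the splitting. The theorem applies to every attainable histogram, so it also describes saddles. Write $L_0(w)=\frac1m\sum_\mu\sigma((Xw)_\mu)$ for the perceptron loss of [2] with centered inputs, and $\nabla L_0$ for its gradient on the unit sphere.

**Corollary 4.** *Assume (H), and let $\sigma\in C^2$ have bounded first and second derivatives. For each $\varepsilon>0$ and each sufficiently small fixed $\delta$, there is $c>0$ such that the following holds w.h.p. For every critical point $w$ of $L_0$, there is a probability measure on*

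$$
\{w':\ |w'|=1,\ |L_0(w')-L_0(w)|\le\varepsilon,\ |\nabla L_0(w')|\le\varepsilon\}
$$

*under which $\mathbb E\,(w'^\intercal Gw'-w^\intercal\overline Gw)^2\le\varepsilon$ for every contraction $G$. This set contains $e^{cd}$ vectors with pairwise overlaps at most $\varepsilon$ in absolute value.*

## IV. A Gibbs Measure on the Orderings of the Sample

Fixing a histogram amounts to fixing a matrix up to the order of its rows. We therefore begin with a Gibbs measure on permutations, coupled to a Gaussian matrix.

Let $\Gamma\in\mathbb R^{m\times m}$ have independent standard Gaussian entries, and put

$$
Z=Q(\Gamma+\Gamma^\intercal)Q/\sqrt{2m}.
$$

On $\mathbf 1^\perp$ this is a GOE matrix, and $\mathbb EZ^2=Q$. The event $\Omega=\{\|\Gamma\|\le3\sqrt m\}$ has probability at least $1-e^{-m/2}$, and $\|Z\|\le5$ on it.

Let $A,B\in\mathbb R^{m\times r}$ be deterministic, with $QA=A$, $QB=B$ and entries bounded by $K$. For a permutation matrix $g$ and an inverse temperature $\Lambda>0$, define

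$$
u_g=gB-ZgA,\qquad H_g=-\tfrac\Lambda2\|u_g\|_F^2,\qquad p_g=e^{H_g}\Big/\sum_{g'}e^{H_{g'}}.
$$

Brackets $\langle\cdot\rangle$ denote averages with respect to $p$. Fix $\alpha\in\mathbb R^r$ with $|\alpha|\le1$ and $|A\alpha|^2\le m$, and set $a=gA\alpha/\sqrt m$. Define

$$
\Theta(\Gamma)=\langle a^{\otimes4}\rangle,\qquad
\overline\Theta(\Gamma)=\int_{\mathcal O}(O^\intercal)^{\otimes4}\,\Theta(O\Gamma O^\intercal)\,dO .
$$

We use a norm and a seminorm on 4-tensors:

$$
[T]_2=m\|T\|_F,\qquad [T]_*=\sup_{N,N'\text{ contractions}}|T\cdot(N\otimes N')|\ \le\ [T]_2 .
$$

Let $\mathsf T_t$ be the Ornstein–Uhlenbeck semigroup in $\Gamma$, which multiplies the Hermite component of degree $n$ by $e^{-nt}$. Both $\mathsf T_t$ and the averaging $T\mapsto\overline T$ contract $\mathbb E[\cdot]_*$ and $\mathbb E[\cdot]_2^2$, and they commute. Finally, let $\pi_s=\pi_s(\Gamma)$ be the probability measure with weights $\mathsf T_sp_g$.

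In this section, constants depend only on $r,K,\Lambda$, and on $s$ where it appears.

**Proposition 5.** *Fix $s>0$.*

*(i) There is $\gamma\in(0,\frac12]$ such that, w.h.p., for all integers $n\ge\sqrt m$ and all orthogonal projections $P$ of rank at most $n$,*

$$
\big\|\,|Pa|^2\big\|_{L^n(\pi_s)}\le C(n/m)^\gamma .\tag{7}
$$

*(ii) $\mathbb E\,[\mathsf T_s(\Theta-\overline\Theta)]_*\to0$.*

Part (ii) says that, after any positive amount of noise, permutation symmetry becomes full rotation symmetry as far as quadratic forms can tell.

### A. The Tails of the Residual

Write $u_\mu$ for row $\mu$ of $u_g$.

**Lemma 6.** *For every $I\subset\{1,\dots,m\}$,*

$$
\mathbb E\,1_\Omega\Big\langle \exp\Big(c\sum_{\mu\in I}|u_\mu|^2\Big)\Big\rangle\le C^{|I|}.
$$

*In particular, $\mathbb E\langle|u_\mu|^n\rangle\le C_n$ for every $n$.*

*Proof.* Write $\Gamma=\Gamma^0+\Gamma^1$, where $\Gamma^1$ contains the entries whose row or column is in $I$. Correspondingly, $Z=Z^0+Z^1$ and $u_g=u_g^0-x_g$ with $x_g=Z^1gA$. Since $\|\Gamma^0\|\le\|\Gamma\|$, we may condition on $\Gamma^0$ and assume $\|\Gamma^0\|\le3\sqrt m$.

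Then $\|u_g^0\|_F\le C\sqrt m$. Moreover, the rows of $u^0_g$ in $I$ are bounded. Indeed, $(\Gamma^0+\Gamma^{0\intercal})gA/\sqrt{2m}$ vanishes on those rows and has bounded column means.

For fixed $g$, the matrix $x_g$ is a centered Gaussian. Its covariance has norm at most $C$ and trace at most $C|I|$, so $\mathbb Ee^{c\|x_g\|_F^2}\le C^{|I|}$ for small $c$. The Gaussian variable $u_g^0\cdot x_g$ has variance at most

$$
\frac Cm\sum_{\mu\in I}\sum_\nu\big(|u^0_\mu|^2+|u^0_\nu|^2\big)\le C|I|.
$$

Put $\varphi=H_g-H_g^0=\Lambda\,u_g^0\cdot x_g-\frac\Lambda2\|x_g\|_F^2$ and $F=\exp(\frac\Lambda4\sum_{\mu\in I}|u_\mu|^2)$. Then $Fe^\varphi\le C^{|I|}e^{\Lambda u_g^0\cdot x_g}$. Let $\langle\cdot\rangle_0$ be the Gibbs average for $\Gamma^0$. For $0<\vartheta<1$, Jensen's inequality gives

$$
\langle F^\vartheta\rangle\le\langle Fe^\varphi\rangle_0^\vartheta\, e^{-\vartheta\langle\varphi\rangle_0}
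\le\langle Fe^\varphi\rangle_0^\vartheta\,\big\langle e^{-\vartheta\varphi/(1-\vartheta)}\big\rangle_0^{1-\vartheta}.
$$

The weights in $\langle\cdot\rangle_0$ do not depend on $\Gamma^1$. For small $\vartheta$, both brackets on the right therefore have expectation at most $C^{|I|}$, and Hölder's inequality proves the first claim. The second follows because $|u_\mu|\le C(\sqrt m+\|\Gamma\|)$ and $\Omega^c$ is exponentially unlikely. ∎

### B. Overlaps between Correlated Systems

Let $\Gamma'$ be a copy of $\Gamma$ with entrywise correlation $\rho$. Primes refer to this second system, and $\langle\cdot\rangle$ now samples the two systems independently.

**Lemma 7.** *There are $\rho_0\in(0,1)$ and $\lambda_0>0$ such that $\mathbb E\langle e^{\lambda_0m(a\cdot a')^2}\rangle\le C$ at $\rho=\rho_0$.*

*Proof.* Put $\Phi_g=(gA,u_g)\in\mathbb R^{m\times2r}$ and $R=\Phi_g^\intercal\Phi'_{g'}/m$. On $\Omega\cap\Omega'$ we have $\|R\|_F^2\le C_0$. Choose a smooth nondecreasing function $\chi_0$ that is the identity on $[0,C_0+1]$ and is eventually constant. Set

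$$
\chi=\chi_0(\|R\|_F^2),\qquad F=e^{\lambda m\chi},\qquad f(\rho,\lambda)=\mathbb E\langle F\rangle .
$$

We take $0\le\lambda\le\lambda_1\le1$, with $\lambda_1\sup\chi_0\le1/8$. The complement of $\Omega\cap\Omega'$ then contributes $O(1)$ to every expectation below.

*Independent systems.* Let $\rho=0$, and let $x,x'$ be columns of $\Phi_g,\Phi'_{g'}$. They are independent, centered and exchangeable, also after restriction to $\Omega$ and $\Omega'$. For a uniformly random matching $\mathcal M$ with $\lfloor m/2\rfloor$ pairs,

$$
\mathbb E_{\mathcal M}\sum_{\{\mu,\nu\}\in\mathcal M}z_{\mu\nu}=\frac{2\lfloor m/2\rfloor}{m-1}\,x\cdot x',
\qquad z_{\mu\nu}=(x_\mu-x_\nu)(x'_\mu-x'_\nu).
$$

The prefactor lies in $[1,2]$. Apply Jensen's inequality in $\mathcal M$, and then swap the entries of $x$ within each pair at random. This bounds the exponential moment, at parameter $t$, of the right side by the expectation of $\prod_{\mathcal M}\cosh(tz_{\mu\nu})$. For small $|t|$,

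$$
\cosh(tz_{\mu\nu})\le1+Ct^2\exp\big(c(x_\mu^2+x_\nu^2+x_\mu'^2+x_\nu'^2)\big).
$$

Expanding the product and using Lemma 6 gives the bound $e^{Ct^2m}$ on $\Omega\cap\Omega'$. Since $R$ is bounded there, each of its entries has tail at most $2e^{-cmy^2}$ at level $y$. After decreasing $\lambda_1$, we obtain $f(0,\lambda_1)\le C$.

*Interpolation.* Take two replicas from each system. Let $R^{ij}$ and $\chi^{ij}$ refer to replica $i$ of the first system and replica $j$ of the second, so that $F=e^{\lambda m\chi^{11}}$. Gaussian integration by parts gives

$$
\partial_\rho f=\mathbb E\Big\langle F\Big\{\big(\nabla H^1-\nabla H^2+\lambda m\nabla\chi^{11}\big)\cdot\big(\nabla'H'^1-\nabla'H'^2+\lambda m\nabla'\chi^{11}\big)+\lambda m\,\nabla\cdot\nabla'\chi^{11}\Big\}\Big\rangle .\tag{8}
$$

For $\omega\in\mathbb R^{m\times r}$, write $A_g=gA$ and $\mathcal L_g(\omega)=(A_g\omega^\intercal+\omega A_g^\intercal)/\sqrt{2m}$. On $\Omega\cap\Omega'$,

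$$
\nabla H_g=\Lambda\mathcal L_g(u_g),\qquad m\nabla\chi=-2\mathcal L_g(\omega_*),\qquad \omega_*=\Phi'_{g'}\Phi_{g'}'^\intercal u_g/m ,
$$

and $\|\omega_*\|_F\le C\sqrt m\,\|R\|_F$. Furthermore,

$$
\mathcal L_g(\omega)\cdot\mathcal L_{g'}(\omega')=\tfrac1m\operatorname{tr}\big(A_g^\intercal A_{g'}\,\omega'^\intercal\omega\big)+\tfrac1m\operatorname{tr}\big(A_g^\intercal\omega'\,A_{g'}^\intercal\omega\big).
$$

It follows that

$$
|\nabla H^i\cdot\nabla'H'^j|\le Cm\|R^{ij}\|_F^2,\qquad
|m\nabla\chi^{11}\cdot\nabla'H'^j|\le Cm\|R^{11}\|_F\|R^{1j}\|_F,
$$

and symmetrically with the systems exchanged. Also $|m\nabla\chi^{11}\cdot m\nabla'\chi^{11}|\le Cm\|R^{11}\|_F^2$.

For the last term of (8), each entry of $R$ has gradients of norm $O(m^{-1/2})$. Since $\mathbb EZ^2=Q$, applying $\nabla\cdot\nabla'$ to an entry of $R$ gives either zero or an entry of the block $A_g^\intercal A_{g'}/m$ of $R$. Thus $|m\nabla\cdot\nabla'\chi^{11}|\le C(1+m\chi^{11})$.

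The braces in (8) are therefore at most $C(1+m\sum_{ij}\chi^{ij})$ on $\Omega\cap\Omega'$. Under $\langle\cdot\rangle$ all the $\chi^{ij}$ have the same law, and $F$ is an increasing function of $\chi^{11}$. By rearrangement, $\langle F\chi^{ij}\rangle\le\langle F\chi^{11}\rangle$. Since $f\ge1$, we conclude that

$$
\partial_\rho f\le C_1(f+\partial_\lambda f),\qquad\text{and hence}\qquad f(\rho,\lambda_1-C_1\rho)\le e^{C_1\rho}f(0,\lambda_1).
$$

Take $\rho_0=\min\{\frac12,\lambda_1/2C_1\}$ and $\lambda_0=\lambda_1/2$, and use $(a\cdot a')^2\le\min\{1,\|R\|_F^2\}\le\chi$. ∎

*Proof of Proposition 5(i).* At $\rho=e^{-t}$, define

$$
c_n(t)=\mathbb E\langle(a\cdot a')^{2n}\rangle=\mathbb E\big\|\mathsf T_{t/2}\langle a^{\otimes2n}\rangle\big\|_F^2 .
$$

The Hermite expansion shows that $c_n$ is nonincreasing and log-convex, and $c_n(0)\le1$. With $t_0=-\log\rho_0$, Lemma 7 gives

$$
c_n(t_0)\le(Cn/m)^n.\tag{9}
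$$

Hence $c_n(2s)\le(Cn/m)^{2n\gamma}$ for $\gamma=\min\{s/t_0,\frac12\}$. By Markov's inequality and a union bound, w.h.p. all $n\ge\sqrt m$ satisfy

$$
\sup_{|e|=1}\int(a\cdot e)^{2n}d\pi_s\le\big\|\mathsf T_s\langle a^{\otimes2n}\rangle\big\|_F\le2^n(Cn/m)^{n\gamma}.
$$

The unit sphere of the range of $P$ has a $\frac12$-net of at most $5^n$ points, and $|Pa|$ is at most twice the maximum of $|a\cdot e|$ over this net. This gives (7). ∎

### C. The Hermite Components

Put $\Xi=\Theta-\overline\Theta$, and let $\Xi_n$ be its Hermite component of degree $n$.

**Lemma 8.** *For each fixed $n\ge0$, $\mathbb E[\Xi_n]_2^2\le C_n/m$.*

*Proof.* The degree $n$ component of $\Theta$ is represented by the tensor $\mathsf K=\mathbb E\nabla^n\Theta$, which has $2n+4$ indices. Averaging $\Theta$ over $\mathcal O$ projects $\mathsf K$ onto the $\mathcal O$-invariant tensors. So $n!\,\mathbb E\|\Xi_n\|_F^2$ is the squared distance from $\mathsf K$ to these tensors.

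We have $|\partial_{\mu\nu}H_g|\le Cm^{-1/2}(|u_\mu|+|u_\nu|)$. The second derivatives of $H_g$ are $O(m^{-1})$, and the higher ones vanish. The entries of $a$ are $O(m^{-1/2})$. By Lemma 6 and Hölder's inequality, every entry of $\mathsf K$ is at most $C_nm^{-n/2-2}$ in absolute value.

The tensor $\mathsf K$ is invariant under permutations, so its entries depend only on which indices coincide. For a partition $\mathcal P$ of the $2n+4$ positions, let $\delta_{\mathcal P}$ be the indicator that the indices are constant on each block. Möbius inversion gives

$$
\mathsf K=\sum_{\mathcal P}k_{\mathcal P}\,\delta_{\mathcal P},\qquad |k_{\mathcal P}|\le C_nm^{-n/2-2}.
$$

Applying $Q$ in every position leaves $\mathsf K$ unchanged, because $Qa=a$ and $\Theta$ depends only on $Q\Gamma Q$. This operation annihilates $\delta_{\mathcal P}$ if $\mathcal P$ has a singleton. It turns $\delta_{\mathcal P}$ into an $\mathcal O$-invariant tensor if $\mathcal P$ is a pairing. Every other partition has at most $n+1$ blocks, so $\|\delta_{\mathcal P}\|_F^2\le m^{n+1}$. The squared distance is therefore at most $C_nm^{-3}$. ∎

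By (9), $\mathbb E[\mathsf T_{t_0/2}\Xi]_2^2\le m^2c_2(t_0)\le C$. Splitting the Hermite series at a large fixed degree and using Lemma 8, we obtain

$$
\mathbb E[\mathsf T_t\Xi]_2^2\to0\qquad\text{for }t>t_0/2.\tag{10}
$$

### D. Continuation to Weak Noise

For small $t$ we have no bound on $[\mathsf T_t\Xi]_2$. The next lemma provides one after removing a polynomially small remainder.

**Lemma 9.** *Fix $s>0$ and an integer $\ell\ge1$. Then $\mathsf T_s\Theta=\Theta'+\Theta''$, where*

$$
[\Theta']_2\le\ell^{1+2/\gamma},\qquad \limsup_{m\to\infty}\mathbb E[\Theta'']_*\le C\ell^{-\gamma},
$$

*and $C$ does not depend on $\ell$.*

*Proof.* When (7) fails, take $\Theta'=0$, so that $[\Theta'']_*\le1$. Now assume (7), and write $q_N(a)=a^\intercal Na$. All integrals are with respect to $\pi_s$.

We first show that, for contractions $N_1,\dots,N_\ell$ and orthonormal functions $f_1,\dots,f_\ell\in L^2(\pi_s)$,

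$$
\frac1\ell\sum_i\int f_i\,q_{N_i}\le C_2\,\ell^{-\gamma/2}.\tag{11}
$$

Put $\eta=\ell^{-1/2}$ and $n=\lceil\eta m\rceil$. In the span of the $N_i$, take an $\eta$-net of the unit sphere for the operator norm, with at most $(3/\eta)^\ell$ points. For each point $N$ of the net, let $P_N$ project onto $n$ eigenvectors with the largest absolute eigenvalues. The other eigenvalues are at most $\|N\|_F/\sqrt{\eta m}$ in absolute value. Hence every $N$ in the span satisfies

$$
|q_N(a)|\le\frac{\|N\|_F}{\sqrt{\eta m}}+\|N\|\big(2\sqrt\eta+\phi(a)\big),\qquad\phi(a)=\max_{\text{net}}|P_Na|^2 .
$$

By (7), $\|\phi\|_{L^2}\le(3/\eta)^{\ell/n}C(n/m)^\gamma\le C\eta^\gamma$ for large $m$. Apply the last display to $N(a)=\ell^{-1}\sum_if_i(a)N_i$, for which $\int\|N(a)\|_F^2\le m/\ell$ and $\int\|N(a)\|^2\le1$. The Cauchy–Schwarz inequality gives (11).

Consequently, there are at most $\ell$ orthonormal functions $f_i$ whose span is within $C_2\ell^{-\gamma/2}$ of $q_N$ for every contraction $N$. Otherwise, choosing $N_1,\dots,N_\ell$ greedily and orthonormalizing the $q_{N_i}$ would contradict (11). With $E_i=\int f_i\,aa^\intercal$, we obtain

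$$
\Big[\mathsf T_s\Theta-\sum_iE_i\otimes E_i\Big]_*\le C_2^2\,\ell^{-\gamma}.
$$

Each $E_i$ has trace norm at most one. Put $\tau=\ell^{-2/\gamma}$, and split $E_i=E_i'+E_i''$, where $E_i''$ contains the eigenvalues exceeding $1/(\tau m)$ in absolute value. Then $\|E_i'\|_F^2\le1/(\tau m)$. The projection $P$ onto the range of $E_i''$ has rank at most $\tau m$. By (7), the trace norm of $E_i''$ is at most $\int|f_i||Pa|^2\le C\tau^\gamma=C\ell^{-2}$. The choice $\Theta'=\sum_iE_i'\otimes E_i'$ gives both bounds. ∎

*Proof of Proposition 5(ii).* The set of $t$ for which $\mathbb E[\mathsf T_t\Xi]_*\to0$ is a half-line, nonempty by (10). Suppose that its endpoint $t_1$ is positive. Apply Lemma 9 with $s=t_1/2$ and subtract the averages over $\mathcal O$. This gives $\mathsf T_s\Xi=\Xi'+\Xi''$, with the same bounds up to a factor of two.

Expanding $(y+(1-y))^{2n}$ yields an identity

$$
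1=y^n\mathsf a(y)+(1-y)^n\mathsf b(y).
$$

The coefficients of each of the polynomials $\mathsf a,\mathsf b$ have absolute sum at most $8^n$, and $|\mathsf b|\le4^n$ on $[0,1]$. For $0<\eta<\frac14$, put $t=(1-\eta/2)t_1$ and substitute $y=\mathsf T_{\eta t_1/n}$:

$$
\mathsf T_t\Xi=\mathsf a(y)\,\mathsf T_{t+\eta t_1}\Xi+\mathsf b(y)(1-y)^n\,\mathsf T_{t-s}(\Xi'+\Xi'').
$$

For fixed $n$ the first term tends to zero, because $t+\eta t_1>t_1$. The contribution of $\Xi''$ is at most $C\,16^n\ell^{-\gamma}+o(1)$. On Hermite degree $i$, the operator applied to $\Xi'$ has size at most

$$
4^n(\eta t_1i/n)^ne^{-t_1i/4}\le(16\eta)^n .
$$

Therefore

$$
\limsup_{m\to\infty}\mathbb E[\mathsf T_t\Xi]_*\le C\,16^n\ell^{-\gamma}+2(16\eta)^n\ell^{1+2/\gamma}.
$$

Take $\ell=\ell_0^n$ with $\ell_0^\gamma\ge32$, and fix $\eta$ so that $16\eta\,\ell_0^{1+2/\gamma}\le\frac12$. The right side is then at most $C2^{-n}$, for every $n$. Thus convergence holds at $t<t_1$, a contradiction. ∎

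## V. Isotropy of the Level Sets

We now prove Theorem 3. By scaling we may take $K=1$.

Order the eigenvalues of $Z$ on $\mathbf 1^\perp$, and let $P_j$ project onto consecutive groups of $d_j$ eigenvectors. This realizes the random splitting. Let $\mathcal F$ be the sigma-field that it generates, and let $\mathcal O_P\subset\mathcal O$ be its stabilizer. Given $\mathcal F$, the law of $\Gamma$ is invariant under conjugation by $\mathcal O_P$.

For Haar $O\in\mathcal O_P$ and $a=Qa$ with $|a|\le1$, the vectors $P_jOa$ are independent and uniform on spheres. Their second and fourth moments give, for every contraction $N$,

$$
\mathbb E_O\big((Oa)^\intercal(N-\mathcal EN)Oa\big)^2\le C/m .\tag{12}
$$

Call $(\nu_Y,(Y^\intercal P_jY/m)_j)$ the *type* of $Y$. Use $\mathsf d$ on the first component and the operator norm on the others. All types lie in a fixed compact set, which we cover by finitely many balls of a small radius $\delta$, to be chosen in terms of $\varepsilon,k,J$.

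Suppose that the theorem fails. Along a subsequence, the ratios $d_j/m$ converge, and there is one ball, with center $(\nu,(\mathsf G_j)_j)$, that contains the type of a counterexample with probability at least $p_0>0$. We will show that w.h.p. the conclusion holds for all $Y$ with type in this ball. The constant $c$ that we obtain will not depend on $p_0$, on the ball or on the subsequence.

### A. Encoding the Splitting by Polynomials

By Wigner's theorem, the eigenvalues in group $j$ have a limiting law $\mathrm{sc}_j$, the semicircle law conditioned on an interval. Approximating the indicator of this interval from both sides on $[-5,5]$, we obtain polynomials $q_j^\pm$ such that $|\int q_j^\pm\,d\mathrm{sc}_i-\delta_{ij}|\le\delta$ and, w.h.p.,

$$
q_j^-(Z)\preceq P_j\preceq q_j^+(Z)\quad\text{on }\mathbf 1^\perp.\tag{13}
$$

Their coefficients, and an upper bound $D\ge1$ for their degrees, can be controlled in terms of $\delta,J,c_0$. Below, $C_\delta$ denotes constants that depend only on these quantities and on $k$.

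For a block matrix $\mathbf Y=(Y_0,\dots,Y_D)$ and $q(x)=\sum_iq_ix^i$, write $q[\mathbf Y]=\sum_iq_iY_i$. When the ball contains the type of some $Y$, choose such a $Y$ as a measurable function of the splitting, and put $Y_i=Z^iY$. By conditional invariance and (12),

$$
\tfrac1mY^\intercal q(Z)Y=\sum_i\tfrac1mY^\intercal P_iY\int q\,d\mathrm{sc}_i+o_{\mathbb P}(1).
$$

Hence, with probability at least $p_0/2$, we have $\|Z\|\le5$, $\|\mathbf Y\|_F\le C_\delta\sqrt m$, and

$$
\mathsf d(\nu_{Y_0},\nu)\le\delta,\qquad\big\|\tfrac1mY_0^\intercal q_j^\pm[\mathbf Y]-\mathsf G_j\big\|\le3\delta .\tag{14}
$$

### B. Removing Large Rows

Section IV requires bounded entries, whereas $\mathbf Y$ may concentrate on a few rows. We spread those rows by a rotation. Let $\eta\le\delta$ be small in terms of $C_\delta$. Choose $0<\tau\le\delta^2$ such that $\binom m{\lfloor\tau m\rfloor}\le e^{\eta^2m/2}$.

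For some deterministic set $I$, with probability at least $\frac{p_0}2e^{-\eta^2m/2}$, the above event holds and the $\lfloor\tau m\rfloor$ longest rows of $\mathbf Y$ are those in $I$. The other rows then have length at most $C_\delta/\sqrt\tau$.

Let $O$ be an independent Haar element of the subgroup of $\mathcal O$ that acts only on the coordinates in $I$. Each row of $O\mathbf Y$ has fourth moment at most $C_\delta/\tau^2$ with respect to $O$. So, with conditional probability at least $\frac12$, the empirical fourth moment of the rows obeys twice this bound.

We can then replace the very long rows by zero and round all other entries toward zero. This puts the rows in a finite set $\mathcal G$, independent of $m$, at a Frobenius cost of at most $\eta\sqrt m$. Centering the columns afterwards does not increase this cost. Up to row order, there are at most $(m+1)^{|\mathcal G|}$ outcomes.

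Hence there is a deterministic centered matrix $\mathbf Y^*$ with bounded entries such that, for large $m$, with probability at least $e^{-\eta^2m}$, the above event holds and

$$
\|O\mathbf Y-g\mathbf Y^*\|_F\le\eta\sqrt m\quad\text{for some permutation }g.\tag{15}
$$

The rotation preserves Gram matrices and moves $\nu_{Y_0}$ by at most $2\sqrt\tau$. So $\mathbf Y^*$ satisfies (14) with $4\delta$ on both right sides. Also $\|Y_0^*\|_F^2\le m$ and $\|\mathbf Y^*\|_F\le C_\delta\sqrt m$.

Set $A=(Y_0^*,\dots,Y_{D-1}^*)$ and $B=(Y_1^*,\dots,Y_D^*)$, and define

$$
\mathcal R(\Gamma)=\min_g\|gB-ZgA\|_F .
$$

Since $(OZO^\intercal)OY_i=OY_{i+1}$, (15) implies $\mathcal R(O\Gamma O^\intercal)\le6\eta\sqrt m$. The matrix $O\Gamma O^\intercal$ has the law of $\Gamma$, and $\mathcal R$ is $C_\delta$-Lipschitz. Gaussian concentration therefore upgrades the probability $e^{-\eta^2m}$ to

$$
\mathcal R(\Gamma)\le C_\delta\eta\sqrt m\qquad\text{w.h.p.}\tag{16}
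$$

### C. Construction of the Measure

Apply Section IV to $A,B$ with $\Lambda=2(1+\log|\mathcal G|)/\eta^2$ and $s=\eta^2$. The matrix $g\mathbf Y^*$ takes at most $|\mathcal G|^m$ values, each equally often. Hence the Gibbs measure gives mass at most $e^{-m}$ to the event $\|u_g\|_F^2>\mathcal R^2+\eta^2m$.

Sampling $g$ from $\pi_s(\Gamma)$ means sampling from the Gibbs measure of $e^{-s}\Gamma+\sqrt{1-e^{-2s}}\,\widetilde\Gamma$, with $\widetilde\Gamma$ independent. W.h.p. this noise changes $Z$ by at most $C\eta$ in norm. Under the joint law of $(\Gamma,g)$, (16) thus gives $\|gB-ZgA\|_F\le C_\delta\eta\sqrt m$ w.h.p.

Put $\widetilde Y=gY_0^*$. By induction, $\|Z^i\widetilde Y-gY_i^*\|_F\le C_\delta\eta\sqrt m$ for $i\le D$. For small $\eta$, (13) and the bounds (14) for $\mathbf Y^*$ give, w.h.p.,

$$
\mathsf d(\nu_{\widetilde Y},\nu)\le4\delta,\qquad\big\|\tfrac1m\widetilde Y^\intercal P_j\widetilde Y-\mathsf G_j\big\|\le5\delta.\tag{17}
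$$

Let $\hat\pi$ be the law of $\widetilde Y$ given $\mathcal F$. For a unit vector $\alpha\in\mathbb R^k$, take $a=\widetilde Y\alpha/\sqrt m$. Its fourth moment tensor under $\hat\pi$ is $\mathbb E(\mathsf T_s\Theta\mid\mathcal F)$. By Proposition 5(ii), this differs from $\mathbb E(\mathsf T_s\overline\Theta\mid\mathcal F)$ by $o_{\mathbb P}(1)$ in $[\cdot]_*$.

The latter tensor is invariant under $\mathcal O_P$, and it is the fourth moment tensor of a law on the unit ball of $\mathbf 1^\perp$. So (12) bounds its pairing with $(N-\mathcal EN)^{\otimes2}$ by $C/m$, for all contractions $N$ at once. Polarizing over finitely many $\alpha$, we get

$$
\sup_{N\text{ contraction}}\int\frac1{m^2}\big\|\widetilde Y^\intercal(N-\mathcal EN)\widetilde Y\big\|_F^2\,d\hat\pi\to0\quad\text{in probability.}\tag{18}
$$

Now condition further on the event that (17) holds and that (7) holds for each column of $\widetilde Y/\sqrt m$. W.h.p. this event has probability at least $\frac12$ given $\mathcal F$. The resulting law $\tilde\pi$ still satisfies (18). Taking $n$ to be a small multiple of $m$ in (7) and using Markov's inequality, we also have

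$$
\tilde\pi\big(|\widetilde Y^\intercal e|>\delta\sqrt m\big)\le e^{-cm}\quad\text{for all unit }e.\tag{19}
$$

Finally, take any $Y$ with type in the ball. Write $P_j\widetilde Y=\mathsf U_j(\widetilde Y^\intercal P_j\widetilde Y)^{1/2}$, where $\mathsf U_j$ has orthonormal columns in the range of $P_j$. Define

$$
Y'=\sum_j\mathsf U_j\,(Y^\intercal P_jY)^{1/2}.
$$

Then $Y'^\intercal P_jY'=Y^\intercal P_jY$. The inequality $\|\mathsf G^{1/2}-\mathsf G'^{1/2}\|^2\le\|\mathsf G-\mathsf G'\|$ and (17) give $\|Y'-\widetilde Y\|_F^2\le6Jk\delta m$. Let $\pi_Y$ be the law of $Y'$ under $\tilde\pi$. For small $\delta$, (17), (18) and (19) give (a), (b) and (c), respectively. This is the required contradiction. ∎

## VI. The Adversarial Game

For $O\in\mathcal O$, the pair $(OX,\bar\xi)$ has the law of $(X,\bar\xi)$. Hence $U/\sqrt m$ is a uniformly random isometry of $\mathbb R^d$ into $\mathbf 1^\perp$, independent of $(S,\bar\xi)$.

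Let $\Pi_j$ be either the projections in (6) or the single projection $I$. In the second case $\overline M=(\operatorname{tr}M/d)I$. Given $S$, the projections $U\Pi_jU^\intercal/m$ and $Q-UU^\intercal/m$ form a random splitting. All its ranks are proportional to $m$, because $\beta>1$.

Apply Theorem 3 to $Y=UV$ and $N=UMU^\intercal/m$, and use Chebyshev's inequality. We obtain the following statement for any fixed $\varepsilon'>0$. W.h.p., for every $V\in\mathbb R^{d\times k}$ of bounded norm and every list of at most four symmetric matrices $M$ of bounded norm, there is $V'$ with

$$
V'^\intercal\Pi_jV'=V^\intercal\Pi_jV,\qquad\mathsf d(\nu_{UV'},\nu_{UV})\le\varepsilon',\qquad\|V'^\intercal MV'-V^\intercal\overline MV\|\le\varepsilon'.\tag{20}
$$

If $M$ has rank one, then $\|\overline M\|\to0$. Below, $o(1)$ denotes errors that can be made arbitrarily small through $\varepsilon'$, uniformly over the generators considered.

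### A. General Discriminators

*Proof of Theorem 2.* The arguments of $\Delta$ stay in a compact set: the empirical laws have bounded second moments, and the Gaussians are well conditioned with bounded means. So $\Delta$ is uniformly continuous there.

(i) Let $W=S^{-1/2}V$ be optimal against $(\bar\xi,tS)$, up to $o(1)$. Apply (20) with the single projection $I$ and the matrices $M$ and $bb^\intercal$. Then $W'=S^{-1/2}V'$ is admissible, and $\nu_{XW'}$ is within $o(1)$ of $\nu_{XW}$. The generator $(\theta,G)$ projects to $N(V'^\intercal b,V'^\intercal MV')$, which is within $o(1)$ of $N(0,tI_k)$. So $W'$ earns at least $\mathcal V(\bar\xi,tS)-o(1)$ against $(\theta,G)$.

(ii) Let $W$ be optimal against $(\bar\xi,\overline G)$, up to $o(1)$. Apply (20) to $V=S^{1/2}W$, $M$ and $bb^\intercal$, and set $\widetilde W=S^{-1/2}V'$. Since $\|S-\overline S\|\le\delta$, and $\overline S$ is scalar on each block, we have

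$$
\widetilde W^\intercal\widetilde W=I_k+O(\delta),\qquad\overline M=S^{-1/2}\,\overline G\,S^{-1/2}+O(\delta),
$$

with constants independent of $\delta$. Therefore $\widetilde W^\intercal G\widetilde W=W^\intercal\overline GW+O(\delta)+o(1)$ and $\widetilde W^\intercal(\theta-\bar\xi)=o(1)$. Orthonormalizing $\widetilde W$ changes both arguments of $\Delta$ by $O(\delta)$. Choosing $\delta$ and then $\varepsilon'$ small proves the claim. ∎

### B. The Perceptron

*Proof of Theorem 1.* We may assume that $\sigma$ is 1-Lipschitz and $\sigma(0)=0$. Then $h$ is convex and 1-Lipschitz on $\mathbb R^d$. Put $\psi(x,t)=\mathbb E\sigma(x+\sqrt t\,\zeta)$, so that

$$
\mathcal V(\theta,G)=\max_{|v|=1}\big|h(v)-\psi(b\cdot v,v^\intercal Mv)\big|.
$$

For $t>0$, the function $\psi$ is smooth, and $\partial_t\psi>0$ because $\sigma''$ is a nonzero positive measure. Also $\sigma(x)+\sigma(-x)\ge c|x|-C$, so $\psi(0,t)$ increases from $0$ to $\infty$.

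Since $Uv$ is centered, Jensen's inequality gives $0\le h_-\le h_+\le1$. For a fixed unit vector $v$ we have $h(v)\to\psi(0,1)>0$ in probability. Thus (2) defines $t_*$, and w.h.p. $t_*$ lies in a compact subset of $(0,\infty)$ depending only on $\sigma$. Moreover,

$$
\mathcal V_*:=\mathcal V(\bar\xi,t_*S)=\tfrac12(h_+-h_-).
$$

If $\mathcal V(\theta,G)>2$, there is nothing to prove. Otherwise $\psi(\pm b\cdot v,v^\intercal Mv)\le3$ for every unit $v$. Adding the two signs shows that $|b|$ and $\|M\|$ are bounded in terms of $\sigma$.

Put $t=\operatorname{tr}M/d$ and $\varsigma^2=\|M-tI\|_F^2/d$. Apply (20), with the single projection $I$, to a maximizer and to a minimizer of $h$, using the matrices $M$, $M^2$, $bb^\intercal$ and $Mbb^\intercal M$. We obtain unit vectors $v_\pm$ such that, up to $o(1)$,

$$
h(v_\pm)=h_\pm,\qquad v_\pm^\intercal Mv_\pm=t,\qquad|(M-tI)v_\pm|^2=\varsigma^2,\qquad b\cdot v_\pm=b\cdot Mv_\pm=0 .
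$$

Testing with these two vectors gives

$$
\mathcal V\ge h_+-\psi(0,t)-o(1),\qquad\mathcal V\ge\psi(0,t)-h_--o(1).\tag{21}
$$

Hence $\mathcal V\ge\mathcal V_*+c(t-t_*)^2-o(1)$. This proves the theorem if $t\le t_*/2$, so assume $t>t_*/2$.

The function $v\mapsto\psi(b\cdot v,v^\intercal Mv)$ then has bounded second derivatives in a neighborhood of $v_+$ of fixed size. Its spherical gradient at $v_+$ has length $\omega+o(1)$, where

$$
\omega^2=\partial_x\psi(0,t)^2\,|b|^2+4\,\partial_t\psi(0,t)^2\,\varsigma^2 .
$$

Let $e\perp v_+$ be a unit vector pointing against this gradient, and put $v(r)=v_+\cos r+e\sin r$. Convexity of $h$ gives

$$
h(v(r))+h(v(-r))\ge2h(v_+\cos r)\ge2h_+-r^2-o(1).
$$

Since $h(v(-r))\le h_+$, it follows that $h(v(r))\ge h_+-r^2-o(1)$. Thus, for small $r\ge0$,

$$
\mathcal V\ge h_+-\psi(0,t)+r\omega-Cr^2-o(1).
$$

Take $r$ to be a small multiple of $\omega$, and average with the second inequality in (21). This gives $\mathcal V\ge\mathcal V_*+c\,\omega^2-o(1)$.

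Now $\omega^2\ge c\,\varsigma^2$ and $\frac1d\|M-t_*I\|_F^2=\varsigma^2+(t-t_*)^2$, which proves (3). If $\sigma$ is monotone, then $|\partial_x\psi(0,t)|\ge c$, so $\omega^2\ge c|b|^2$ as well. ∎

### C. Critical Points

*Proof of Corollary 4.* Put $y=Xw$ and $z=Q\sigma'(y)=\sigma'(y)-\bar z\mathbf 1$. Criticality means $X^\intercal z/m=\kappa w$ for a bounded $\kappa$. In terms of $v=U^\intercal y/m$ and $x=U^\intercal z/m$, this reads $Sx=\kappa v$.

Apply Theorem 3 with accuracy $\varepsilon'$ to $Y=(y,z)$, using the splitting built from (6). For a sample $(y',z')$, part (a) shows that $y'=X\tilde w$ with $|\tilde w|=1+O(\delta)$. The norm $|\overline Sx-\kappa v|$ depends only on the Gram matrices preserved in (a). Therefore

$$
|X^\intercal z'/m-\kappa\tilde w|=O(\delta).
$$

Let $z''=\sigma'(y')-\bar z\mathbf 1$, which has bounded entries. Testing the two histograms against Lipschitz functions gives $\|z'-z''\|_1=O(\varepsilon'm)$ and $|z''|^2=|z|^2+O(\varepsilon'm)$. Since $|z'|=|z|$,

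$$
|z'-z''|^2=|z'|^2-|z''|^2-2z''\cdot(z'-z'')=O(\varepsilon'm).
$$

As $X^\intercal\mathbf 1=0$, the vector $w'=\tilde w/|\tilde w|$ satisfies $|\nabla L_0(w')|=O(\delta+\sqrt{\varepsilon'})$. Likewise $|L_0(w')-L_0(w)|=O(\delta+\varepsilon')$.

The claim on quadratic forms follows from (b), as in the proof of Theorem 2(ii). Finally, $\tilde w\cdot e=y'\cdot XS^{-1}e/m$. So (c) gives exponentially small mass to $\{|w'\cdot e|>\varepsilon\}$ for every unit $e$, and a greedy selection produces the required vectors. ∎

## VII. Conclusion - Discussion

We have shown that, for Gaussian data at any ratio $\beta>1$, the level sets of the centered perceptron landscape offer a Gaussian generator nothing to exploit beyond the sample covariance. In Theorem 1, the landscape affects the learned covariance only through the scalar $t_*$. Equations (2) and (4) therefore express the generalization error through the two extreme values of the empirical landscape. This is a link of the kind sought in [2], here for the generator.

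Several questions remain open.

- We describe the minimax solution, and we do not prove that a training algorithm reaches it.
- Convergence is in normalized Frobenius norm, so $o(d)$ exceptional directions of $\hat G$ are not excluded.
- We do not compute a limit for $t_*$.
- Theorem 2 identifies an asymptotically optimal generator. Without weight decay, it does not exclude others.
- Corollary 4 produces approximate critical points, not exact ones.

It would also be interesting to treat a finite generated sample, and to allow outliers on the Euclidean sphere. An outlier supplies a preferred direction, which breaks the symmetry between samples on which our proof relies.
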